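# Identifying Nonlinear, Heterogeneous, and Confounded Bidirectional Interactions from Heteroscedastic Normal-Mixture Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedasticity can replace instruments in a feedback system whose units share the same linear interactions. This paper studies two-equation systems in which every unit has its own pair of nonlinear response curves. The distribution of the curves is unrestricted apart from stability bounds on their slopes, so hidden confounding is allowed. Exogenous covariates enter both equations through additive shocks with unknown, continuously differentiable location and scale functions. The standardized shocks are independent of the curves and follow an unknown finite mixture of bivariate normal distributions with a common diagonal covariance matrix. We prove that, wherever the four location and scale functions have a Jacobian of rank four, observational data identify the joint distribution of the two potential outcomes at every pair of intervention values. In particular, both interventional distributions and both average causal effects are identified, without exclusion restrictions or a completeness assumption. Rank three is not sufficient in general. The proof first uses heat equations to find the covariate directions that shift only one equation. It then inverts an ultrahyperbolic equation to remove the weighting created by feedback. A sieve estimator is consistent over compact parameter classes.

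**Keywords:** causal learning, simultaneous equations, heteroscedasticity, unobserved heterogeneity, hidden confounding

## 1 Introduction

Prices and quantities, like the actions of two interacting agents, often adjust to each other within a single observation window. Tanaka [1] estimates such feedback without instruments, using neural networks for two mean functions and two variance functions. Identification there requires interactions that are linear and common to all units, together with conditionally uncorrelated shocks. All three requirements are doubtful in the retail application of [1]: response curves bend, elasticities differ across products, and unrecorded promotions move both equations. We ask whether heteroscedasticity can identify causal effects when the three are dropped together.

We consider the system

$$
\begin{aligned}
y_{1i}&=\phi_{1i}(y_{2i})+f_1(x_i)+\sigma_1(x_i)u_{1i},\\
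y_{2i}&=\phi_{2i}(y_{1i})+f_2(x_i)+\sigma_2(x_i)u_{2i}.
\end{aligned}\tag{1}
$$

The pair $\phi_i=(\phi_{1i},\phi_{2i})$ consists of unobserved random functions whose levels and shapes may be dependent in any way. Every covariate may enter all four unknown functions $f_1,f_2,\sigma_1,\sigma_2$. The equations of [1] correspond to $\phi_{ki}(t)=\gamma_kt$.

There are two obstacles. First, the unobservables are infinite dimensional, so no transformation of the outcomes recovers the shocks and there are no residuals to diagonalize. Second, even a perfect instrument does not directly give an average effect, because feedback amplifies the responses of some units more than others. For example, let $\phi_{2i}$ have slope $1/2$, and let $\phi_{1i}$ have slope $\pm1/2$ with equal probabilities. The average effect of $y_2$ on $y_1$ is zero, but an instrument that shifts the second equation gives the ratio $1/8$.

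Our main result overcomes both obstacles. Suppose that the system is stable and that $\phi_i$, $u_i$, and $x_i$ are independent. Suppose also that $u_i$ is a finite normal mixture with a common diagonal covariance matrix. Then the joint distribution of the two potential outcomes is identified wherever $(f_1,f_2,\sigma_1,\sigma_2)$ has a Jacobian of rank four (Theorem 1).

The argument has three parts.

1. Observable regressions satisfy heat equations in the unknown locations and scales. These equations reveal the covariate directions that shift one structural equation and leave everything else fixed (Proposition 1).
2. Such an argument would normally need a completeness assumption. We prove that stability supplies it for every distribution of curves (Lemma 1).
3. Responses to shifts determine the potential-outcome distributions (Proposition 2). This part needs no distributional assumption and also applies to observed additive shifters with full support.

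Identification through heteroscedasticity in linear systems is developed in [2–5]. Several versions allow confounding, including backShift [6] and the acyclic method of Zou et al. [7]. Kolesár and Plagborg-Møller [8] show that the linear estimands can lose their causal meaning under nonlinearity, and that a nonparametric analogue based on scale shifts alone has very wide identified sets. Our result is compatible with theirs, because we also use additive location shifts, although we do not know which covariates produce them.

The closest nonlinear result is that of Duffy and Mavroeidis [9]. They use unlabeled variation in the means to identify a nonlinear system up to an orthogonal matrix, which heteroscedasticity can restrict further. Their structural map is invertible and common to all observations, as it is in the instrument-based theory of [10, 11] and in cyclic additive noise models [12]. Nonlinear independent component analysis also uses changes in latent means and variances [13], or in diffusion coefficients [14, 15], with a fixed injective mixing map. In (1), the map itself is random.

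For heterogeneous simultaneous equations, Angrist et al. [16] show that instruments identify a weighted average derivative. Masten [17] uses instruments to identify the marginal distributions of random linear slopes. He also proves that the full joint distribution of coefficients is not identified in a model where the covariate coefficients are random. Control functions give average structural functions in triangular systems [18]. We know of no earlier point identification of interventional distributions with feedback and unrestricted random curves in both equations.

Our assumptions do not nest those of [1], which restrict only two conditional moments and require only a nonconstant variance ratio. We ask more of the covariates and the standardized shocks, and much less of the causal mechanisms.

Section 2 presents the model and the identification results. Section 3 treats estimation, and Section 4 concludes. All proofs are in Appendix A.

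## 2 Method

### 2.1 Structural model and causal interpretation

We drop the unit index. Fix compact intervals $I_1,I_2$ such that

$$
\gamma_1\gamma_2<1\qquad\text{for all }(\gamma_1,\gamma_2)\in I_1\times I_2.\tag{2}
$$

Let $\mathcal F$ be the set of pairs $\phi=(\phi_1,\phi_2)$ of functions on $\mathbb R$ such that every difference quotient of $\phi_k$ lies in $I_k$. We give $\mathcal F$ the topology of locally uniform convergence.

The choice $I_1=I_2=[-\bar\gamma,\bar\gamma]$ with $\bar\gamma<1$ is the stability region of [1]. The choice $I_1=[-C,0]$, $I_2=[0,C]$ gives downward-sloping demand and upward-sloping supply, for any finite $C$.

The potential outcomes are

$$
y_1(t)=\phi_1(t)+f_1(x)+\sigma_1(x)u_1,\qquad
y_2(s)=\phi_2(s)+f_2(x)+\sigma_2(x)u_2 .
$$

Our target is the conditional distribution

$$
P_x^{s,t}=\operatorname{Law}\{(y_1(t),y_2(s))\mid x\},\qquad (s,t)\in\mathbb R^2 .
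$$

**Assumption 1 (Causal interpretation).** An intervention on either equation of (1) leaves the other equation, the covariates, and the unobservables unchanged.

Under this assumption, the marginals of $P_x^{s,t}$ are the distributions of $y_1$ under $\operatorname{do}(y_2=t)$ and of $y_2$ under $\operatorname{do}(y_1=s)$. The assumption is used only for interpretation.

### 2.2 Assumptions, observable regressions, and shift responses

Let $\Theta=\mathbb R^2\times(0,\infty)^2$, with generic element $(\mu,\sigma)$, and let $\theta(x)=(f(x),\sigma(x))$.

**Assumption 2 (Structural primitives).**

- **(S1)** The law $\Pi$ of $\phi$ is a Borel probability measure on $\mathcal F$.
- **(S2)** The variables $\phi$, $u$, and $x$ are mutually independent. The law of $u$ is $Q=\sum_{m\in\mathcal M}\pi_m\,\mathcal N(m,\mathrm{Id})$, where $\mathcal M\subset\mathbb R^2$ is finite and $\pi_m>0$.
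- **(S3)** The covariates take values in an open set $\mathcal X\subset\mathbb R^J$, each nonempty open subset of which has positive probability. The map $\theta:\mathcal X\to\Theta$ is continuously differentiable.

No moment condition is imposed on $\Pi$. The number, centers, and weights of the mixture components are unknown. Their common diagonal covariance matrix has been normalized to the identity by rescaling $\sigma$. Up to this rescaling, the mixtures are weakly dense among all bivariate distributions, and $u_1$ and $u_2$ may be strongly dependent.

A *structure* is a triple $\mathcal S=(\Pi,Q,\theta)$ satisfying Assumption 2. Two structures are *observationally equivalent* if they give the same law of $y$ given $x$, almost surely. For the true structure, define

$$
\mathcal X_4=\{x\in\mathcal X:\operatorname{rank}D\theta(x)=4\},
$$

and let $\mathcal X^*$ be its closure in $\mathcal X$. No rank condition is placed on competing structures.

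If $\mathcal X$ is connected and $\theta$ is real analytic, rank four at one point gives $\mathcal X^*=\mathcal X$. This covers networks with GELU, tanh, or softplus activations.

For $\phi\in\mathcal F$ and $y=(s,t)$, write

$$
\phi[y]=(\phi_1(t),\phi_2(s)),\qquad \Psi_\phi(y)=y-\phi[y].
$$

By (2), $\Psi_\phi$ has a Lipschitz inverse $Y_\phi$ (Appendix A.1). Thus $Y_\phi(\xi)$ is the equilibrium when $\xi_k$ is added to equation $k$. We call

$$
K_\Pi(\xi)=\operatorname{Law}\{Y_\phi(\xi)\},\qquad \xi\in\mathbb R^2,
$$

the *shift response* of $\Pi$.

Let $\Pi_x$ be the conditional law of the pair of functions $(y_1(\cdot),y_2(\cdot))\in\mathcal F$. The observed law of $y$ given $x$ is $K_{\Pi_x}(0)$. Moreover, $P_x^{s,t}$ is the law of $\phi[s,t]$ when $\phi\sim\Pi_x$.

For $m\in\mathbb R^2$, let $n_m(\xi;\mu,\sigma)$ be the density of two independent normal variables with means $\mu_k+\sigma_km_k$ and variances $\sigma_k^2$. For a continuous, compactly supported function $h$ on $\mathbb R^2$, set

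$$
k_h(\xi)=\operatorname E h\{Y_\phi(\xi)\},\qquad
U_h(\mu,\sigma)=\sum_{m\in\mathcal M}\pi_m\int k_h(\xi)\,n_m(\xi;\mu,\sigma)\,d\xi .
$$

The observable regressions are then

$$
\operatorname E\{h(y)\mid x\}=U_h\{\theta(x)\}.\tag{3}
$$

Both $U_h$ and $\theta$ are unknown.

### 2.3 Identification of bidirectional interactions

To see the role of heteroscedasticity, suppose that $u$ is standard normal. Whatever $\Pi$ and $h$ may be,

$$
\partial_{\sigma_k}U_h=\sigma_k\,\partial^2_{\mu_k}U_h,\qquad k=1,2.
$$

The second-order parts of these heat equations single out the directions $\partial_{\mu_1}$ and $\partial_{\mu_2}$, which are those of ideal instruments. To read the directions from the data, we must exclude further differential equations that hold only because of the averaging over $\phi$.

**Lemma 1 (Automatic completeness).** *Under Assumption 2, for each $N\ge1$ there is an open dense set $\Theta_N\subset\Theta$ with the following property. Let $A$ be a real linear combination of partial derivatives in $(\mu,\sigma)$ of order at most $N$, evaluated at a point of $\Theta_N$. If $AU_h=0$ for every $h$, then $An_m(\xi;\cdot)=0$ for every $m\in\mathcal M$ and $\xi\in\mathbb R^2$.*

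Appendix A.2 contains the proof. The lemma lets us compare the heat equations of two observationally equivalent structures.

**Proposition 1 (Recovery of the shifters).** *Let $\mathcal S$ and $\widetilde{\mathcal S}$ satisfy Assumption 2 and be observationally equivalent. Then $K_{\Pi_x}(\xi)=K_{\widetilde\Pi_x}(\xi)$ for every $x\in\mathcal X^*$ and $\xi\in\mathbb R^2$.*

See Appendix A.3 for the proof.

The shift response describes equilibria, whereas our target describes the mechanisms. A change of variables shows that $K_\Pi$ determines the distribution of $\phi[s,t]$ weighted by the Jacobian $1-\phi_1'(t)\phi_2'(s)$. In [1], this Jacobian is a constant. Here it is an unobserved random weight that may depend on $\phi[s,t]$. The next result removes it.

**Proposition 2 (Removal of the feedback weight).** *Let $\Pi$ and $\widetilde\Pi$ be any Borel probability measures on $\mathcal F$. Then $K_\Pi(\xi)=K_{\widetilde\Pi}(\xi)$ for every $\xi\in\mathbb R^2$ if and only if $\phi[s,t]$ has the same law under $\Pi$ and $\widetilde\Pi$ for every $(s,t)\in\mathbb R^2$.*

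The proof, in Appendix A.4, gives an explicit inversion formula. It tests the data against solutions of John's ultrahyperbolic equation [19]. These solutions travel in directions whose two slopes have product one, and (2) keeps every pair of response curves away from those directions.

**Theorem 1 (Identification of potential-outcome distributions).** *Let $\mathcal S$ and $\widetilde{\mathcal S}$ satisfy Assumption 2, and let $\mathcal X^*$ be defined from $\mathcal S$.*

1. *If the structures are observationally equivalent, then $P_x^{s,t}=\widetilde P_x^{s,t}$ for every $x\in\mathcal X^*$ and every $(s,t)\in\mathbb R^2$.*
2. *If $P_x^{s,t}=\widetilde P_x^{s,t}$ for every $x\in\mathcal X$ and every $(s,t)$, then the structures are observationally equivalent.*
3. *The set $\mathcal X^*$ is itself identified. It is the closure in $\mathcal X$ of the set where the gradients $\nabla_x\operatorname E\{h(y)\mid x\}$ span a four-dimensional space as $h$ varies.*

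When $\mathcal X^*=\mathcal X$, the theorem characterizes observational equivalence exactly. The conditional distribution of the data and the family $\{P_x^{s,t}\}$ then contain the same information.

**Corollary 1 (Causal effects).** *Suppose that Assumptions 1 and 2 hold and that $\mathcal X_4$ is nonempty. The following are identified:*

1. *for $x\in\mathcal X^*$, the conditional outcome distributions under $\operatorname{do}(y_2=t)$, under $\operatorname{do}(y_1=s)$, and under any additive shift of the two equations;*
2. *the average effects $\operatorname E\{\phi_k(t)-\phi_k(t')\}$, for $k=1,2$ and all $t,t'$;*
3. *within the submodel of random affine curves $\phi_k(t)=w_k+\gamma_kt$, the joint distribution of $(\gamma_1,\gamma_2)$.*

Appendix A.5 proves the theorem and the corollary.

### 2.4 Limits of identification

In both examples below, $I_1=I_2=[-\bar\gamma,\bar\gamma]$ and $0<\gamma\le\bar\gamma<1$.

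**Rank three is not sufficient, even with a nonconstant variance ratio.** Let $(f_1,f_2,g)$ have a Jacobian of rank three, with $g>0$. Take $\phi=0$, standard normal $u$, $\sigma_1^2=g+1$, and $\sigma_2^2=g$. Conditionally on $x$, the outcome has the law of $f+\sqrt g\,u+(w,0)$, where $w$ is an independent standard normal variable.

The map $y\mapsto(y_1-\gamma y_2,\ y_2+\gamma y_1)$ is a rotation multiplied by $\sqrt{1+\gamma^2}$. The same data are therefore generated by standard normal shocks and

$$
\widetilde\phi_1(t)=\gamma t+w,\quad
\widetilde\phi_2(s)=-\gamma s+\gamma w,\quad
\widetilde f=(f_1-\gamma f_2,\ f_2+\gamma f_1),\quad
\widetilde\sigma_k^2=(1+\gamma^2)g .
$$

The average effects in the two structures differ.

**The distribution of unit-level effects is not identified in general.** Let $\omega$ be uniform on $[0,2\pi]$, and let $\phi_2=0$. The curves $\phi_1(t)=\gamma\cos\omega$ and $\widetilde\phi_1(t)=\gamma\cos(t+\omega)$ have the same distribution at each $t$. With common $Q$ and $\theta$, they are observationally equivalent by Theorem 1. Only the second model has units that respond to $y_2$. An experiment that assigns each unit one value of $y_2$ cannot separate them either.

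## 3 Learning algorithm

### 3.1 A consistent criterion

The model is easy to simulate: draw $\phi$ and $u$, then solve (1). We therefore use a kernel score [20]. Let $\kappa(y,y')=\exp(-|y-y'|^2)$, and define

$$
\ell(\mathcal S;x,y)=\operatorname E\kappa(y',y'')-2\operatorname E\kappa(y',y),
$$

where $y'$ and $y''$ are independent draws from $\mathcal S$ at $x$.

Fix $C$, $r$, and a set $\mathcal T$ of continuously differentiable maps $\mathcal X\to\Theta$ that is compact under locally uniform convergence. Let $\mathcal P$ consist of the structures with $\operatorname E|\phi[0]|\le C$, at most $r$ mixture centers, each of norm at most $C$, and $\theta\in\mathcal T$. We use weak convergence for $\Pi$ and $Q$.

Let $\mathcal P_1\subset\mathcal P_2\subset\cdots\subset\mathcal P$ be sieves with dense union. Let $\widehat{\mathcal S}_n$ minimize $n^{-1}\sum_i\ell(\mathcal S;x_i,y_i)$ over $\mathcal P_n$, up to an error tending to zero.

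**Proposition 3 (Consistency).** *Suppose that the observations are independent and identically distributed, that the true structure belongs to $\mathcal P$, and that $\mathcal X_4$ is nonempty. With probability one, $\widehat P_x^{s,t}$ converges weakly to $P_x^{s,t}$ for all $x\in\mathcal X^*$ and all $(s,t)$. The estimated average effects also converge to the true ones, uniformly on bounded sets of $(t,t')$.*

Appendix A.6 contains the proof.

### 3.2 Diagnostics for identification

Part 3 of Theorem 1 gives a population counterpart of the variance-ratio diagnostic in [1]. Regress a rich collection of outcome transformations on $x$, and consider the span of their gradients at a point. Within the model, dimension four verifies the rank condition. By (3), a dimension above four refutes the model.

If some covariates are thought to affect the distribution of the curves, the analysis can be carried out conditionally on them. The rank condition then concerns the remaining covariates.

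## 4 Conclusion

In a stable two-equation system with exogenous covariates and independent normal-mixture shocks, rank-four variation in the locations and scales identifies the interventional distributions in both directions. The response curves may be nonlinear, heterogeneous, and confounded. The mean functions, which are nuisance components in [1], act here as unlabeled instruments, and the variance functions supply the labels.

Several limitations remain. Although the mixture class is dense, the theorem does not cover shock distributions outside it. The proof uses analytic continuation beyond the observed shifts, so estimation may be slow when their range is narrow. We establish no convergence rate and no guarantee for nonconvex optimization. Systems of more than two equations are also left open.

## Appendix A: Proofs

### A.1 Preliminaries

For $\phi\in\mathcal F$ and $y,y'\in\mathbb R^2$, there is $\gamma\in I_1\times I_2$ such that

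$$
\Psi_\phi(y)-\Psi_\phi(y')=\begin{pmatrix}1&-\gamma_1\\-\gamma_2&1\end{pmatrix}(y-y').
$$

These matrices form a compact set. By (2), their determinants lie in an interval $[d_-,d_+]$ with $d_->0$. Hence there are positive constants, independent of $\phi$, such that

$$
c_0|y-y'|\le|\Psi_\phi(y)-\Psi_\phi(y')|\le c_1|y-y'|.\tag{A.1}
$$

The equation $\Psi_\phi(s,t)=\xi$ reduces to $t-\phi_2\{\xi_1+\phi_1(t)\}=\xi_2$. Its left side is continuous and has difference quotients at least $d_-$. Thus $\Psi_\phi$ is a bi-Lipschitz bijection.

If $y'=Y_{\phi'}(\xi')$, then (A.1) gives $c_0|Y_\phi(\xi)-y'|\le|\xi-\xi'|+|\phi[y']-\phi'[y']|$. Therefore $Y_\phi(\xi)$ is jointly continuous in $(\phi,\xi)$.

The Jacobian of $\Psi_\phi$ is $J_\phi(s,t)=1-\phi_1'(t)\phi_2'(s)\in[d_-,d_+]$ almost everywhere. The change-of-variables formula for bi-Lipschitz maps gives

$$
\int F\{Y_\phi(\xi),Y_\phi(\xi)-\xi\}\,d\xi=\int F(y,\phi[y])\,J_\phi(y)\,dy\tag{A.2}
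$$

whenever either side converges absolutely.

Finally, $U_h$ is real analytic on $\Theta$ and can be differentiated under the integral sign. Indeed, $k_h$ is bounded, and the normal densities extend holomorphically in $(\mu,\sigma)$ with locally uniform Gaussian bounds in $\xi$.

### A.2 Proof of Lemma 1

Let $\mathcal H$ be the span of the functions $P(w)e^{m\cdot w}$ on $\mathbb R^2$, where $m\in\mathcal M$ and $P$ is a real polynomial of degree at most $2N$. Fix a basis $H_1,\dots,H_D$. For test functions $h_1,\dots,h_D$, define

$$
\Delta(\mu,\sigma)=\det\left[\int H_i(\xi/\sigma)\,k_{h_j}(\xi)\,n_0(\xi;\mu,\sigma)\,d\xi\right]_{i,j\le D},
$$

where division is componentwise. This function is real analytic on the connected set $\Theta$, by the argument used for $U_h$.

**Step 1: Reduction to one nonzero determinant.** Suppose that $\Delta\not\equiv0$ for some choice of test functions. Then $\Theta_N=\{\Delta\ne0\}$ is open and dense.

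Let $A$ be as in the lemma, evaluated at $(\mu,\sigma)\in\Theta_N$. Direct differentiation gives

$$
An_m(\xi;\cdot)=P_m(\xi/\sigma)\,e^{m\cdot(\xi/\sigma)}\,n_0(\xi;\mu,\sigma)
$$

for polynomials $P_m$ of degree at most $2N$. Set $H(w)=\sum_m\pi_mP_m(w)e^{m\cdot w}\in\mathcal H$. The equations $AU_{h_j}=0$ and $\Delta\neq0$ force $H=0$. Distinct exponentials are linearly independent over the polynomials, so every $P_m$ vanishes.

It therefore remains to make $\Delta$ nonzero at one point.

**Step 2: Removal of the intercepts.** For $R\ge1$, let $\phi^R=\phi(R\,\cdot)/R\in\mathcal F$. By the Arzelà–Ascoli theorem, each set $\{\phi\in\mathcal F:|\phi[0]|\le c\}$ is compact. Since $\phi^R[0]=\phi[0]/R$, the laws of $\phi^R$ are tight. Along a sequence $R\to\infty$, they converge weakly to a law $\Pi^\infty$ under which $\phi[0]=0$.

Write $k_h^R$ and $k_h^\infty$ for the corresponding functions. Continuity of $\phi\mapsto Y_\phi(\xi)$ implies that $k_h^R\to k_h^\infty$ pointwise and boundedly. Hence a determinant that is nonzero under $\Pi^\infty$ is also nonzero under the law of $\phi^R$ for some $R$.

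Moreover, $k_h^R(\xi)=k_{h(\cdot/R)}(R\xi)$. The determinant for $\phi^R$ at $(\mu,\sigma)$ thus equals the determinant for $\phi$ at $(R\mu,R\sigma)$, with test functions $h_j(\cdot/R)$.

We may therefore assume that $\phi[0]=0$ almost surely. The support $\mathcal F_0$ of $\Pi$ is then compact.

**Step 3: A set of uniqueness for $\mathcal H$.** For $y\in\mathbb R^2$, let $h_y(y')=\max(1-|y'-y|,0)$. The function $k_{h_y}$ is continuous and nonnegative. It is positive at $\xi$ exactly when $\xi=\Psi_\phi(y+b)$ for some $\phi\in\mathcal F_0$ and $|b|<1$. Its support is therefore the compact set

$$
Z_y=\{\Psi_\phi(y+b):\phi\in\mathcal F_0,\ |b|\le1\}.
$$

Let $p(y)$ be the lexicographically largest point of $Z_y$. For $y=(s,t)$, its first coordinate is

$$
p_1(s,t)=s+\max_{\phi\in\mathcal F_0,\ |b|\le1}\{b_1-\phi_1(t+b_2)\}.
$$

The maximum does not depend on $s$. For each $t$, we can thus choose $s$ to place $p(s,t)$ on any prescribed vertical line. Also, (A.1) and $\Psi_\phi(0)=0$ give $|p(s,t)|\ge c_0(|t|-1)$. Consequently, the set $\{p(y):y\in\mathbb R^2\}$ meets every vertical line in infinitely many points.

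On a vertical line, an element of $\mathcal H$ is a finite sum of polynomials times real exponentials. By Rolle's theorem and induction, such a sum either has finitely many real zeros or vanishes identically. Hence no nonzero element of $\mathcal H$ vanishes at every $p(y)$. We can therefore choose $y^1,\dots,y^D$ with

$$
\det[H_i\{p(y^j)\}]\ne0.\tag{A.3}
$$

**Step 4: Concentration.** Take $\sigma=(1,1)$ and $\mu=\lambda(1,\epsilon)$, with $\epsilon>0$. Then $k_{h_y}n_0$ is proportional to

$$
k_{h_y}(\xi)\,e^{-|\xi|^2/2}\,e^{\lambda(\xi_1+\epsilon\xi_2)} .
$$

After normalization, this density concentrates, as $\lambda\to\infty$, near the maximizers of $\xi_1+\epsilon\xi_2$ over $Z_y$.

Any such maximizer $\xi$ satisfies $0\le p_1(y)-\xi_1\le\epsilon\{\xi_2-p_2(y)\}$. As $\epsilon\downarrow0$, every limit point of maximizers has first coordinate $p_1(y)$ and second coordinate at least $p_2(y)$. It must therefore equal $p(y)$.

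Now take $h_j=h_{y^j}$, choose $\epsilon$ small, and then choose $\lambda$ large. After division of each column by a positive number, the matrix defining $\Delta$ is arbitrarily close to the matrix in (A.3). Thus $\Delta\ne0$ at this point. ∎

### A.3 Proof of Proposition 1

By (3), (S3), and continuity, $U_h\circ\theta=\widetilde U_h\circ\widetilde\theta$ throughout $\mathcal X$. Set $N=2|\widetilde{\mathcal M}|$, and take $\Theta_N$ from Lemma 1 applied to $\mathcal S$.

The map $\theta$ is open on $\mathcal X_4$. Hence the points $x_0\in\mathcal X_4$ with $\theta(x_0)\in\Theta_N$ are dense in $\mathcal X^*$. Both shift responses are weakly continuous in $x$, so it suffices to treat such a point. Write $\theta(x_0)=(\mu^0,\sigma^0)$ and $\widetilde\theta(x_0)=(\widetilde\mu^0,\widetilde\sigma^0)$.

Fix $m\in\mathcal M$. For $z\in\mathbb R^2$, we have $\int e^{z\cdot\xi}n_m(\xi;\mu,\sigma)\,d\xi=\exp\Lambda_z(\mu,\sigma)$, where

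$$
\Lambda_z(\mu,\sigma)=\sum_{k=1}^2z_k(\mu_k+\sigma_km_k)+\frac12\sum_{k=1}^2\sigma_k^2z_k^2 .
$$

For $A$ as in Lemma 1, it follows that

$$
AU_h=0\ \text{ for all }h\quad\Longrightarrow\quad A\exp\Lambda_z=0\ \text{ for all }z.\tag{A.4}
$$

**Step 1: A change of coordinates.** Suppose that the directional derivative $\sum_k(a_k\partial_{\mu_k}+b_k\partial_{\sigma_k})$ annihilates every $U_h$ at $\theta(x_0)$. By (A.4),

$$
\sum_k(a_k+b_km_k)z_k+\sum_kb_k\sigma_k^0z_k^2=0\qquad\text{for all }z.
$$

Thus $a=b=0$, and the gradients of the $U_h$ span $\mathbb R^4$. Choose four test functions for which $U=(U_{h_1},\dots,U_{h_4})$ has an invertible derivative at $\theta(x_0)$. Define $\widetilde U$ with the same test functions.

By the implicit function theorem, $\theta$ has a local $C^1$ right inverse $\iota$ with $\iota\{\theta(x_0)\}=x_0$. Let $\psi=\widetilde\theta\circ\iota$. Then $U_h=\widetilde U_h\circ\psi$ for every $h$. The chain rule shows that $D\widetilde U$ is invertible at $\widetilde\theta(x_0)$. Locally, $\psi=\widetilde U^{-1}\circ U$ is therefore an analytic diffeomorphism.

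Write its inverse as $(\mu,\sigma)=\chi(\widetilde\mu,\widetilde\sigma)$, defined on an open box $O$ around $\widetilde\theta(x_0)$ with $\chi(O)\subset\Theta_N$. Then

$$
U_h\circ\chi=\widetilde U_h\quad\text{on }O.\tag{A.5}
$$

**Step 2: The heat equations of the competing structure.** Fix $j\in\{1,2\}$. Let $\mathcal C$ be the set of $j$th coordinates of the points of $\widetilde{\mathcal M}$, and let $q=|\mathcal C|$. Define

$$
L=\prod_{c\in\mathcal C}L_c,\qquad
L_c=\partial_{\widetilde\sigma_j}-\widetilde\sigma_j\partial^2_{\widetilde\mu_j}-c\,\partial_{\widetilde\mu_j}.
$$

The factors commute. For $\widetilde m\in\widetilde{\mathcal M}$, the factor with $c=\widetilde m_j$ annihilates $n_{\widetilde m}(\xi;\widetilde\mu,\widetilde\sigma)$. Hence $L\widetilde U_h=0$ for every $h$.

At each point of $O$, the functional $F\mapsto L(F\circ\chi)$ is a linear combination of derivatives of $F$ of order at most $2q\le N$, evaluated at a point of $\Theta_N$. By (A.4) and (A.5),

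$$
Le^{\Lambda}=0\quad\text{on }O\text{ for every }z,\qquad\text{where }\Lambda=\Lambda_z\circ\chi .\tag{A.6}
$$

**Step 3: Comparison of leading coefficients.** In this step, a prime denotes $\partial_{\widetilde\mu_j}$ and a dot denotes $\partial_{\widetilde\sigma_j}$. If $P$ is a polynomial in $z$ with smooth coefficients on $O$, then

$$
e^{-\Lambda}L_c(Pe^\Lambda)=\dot P+P\dot\Lambda-\widetilde\sigma_j\{P''+2P'\Lambda'+P\Lambda''+P(\Lambda')^2\}-c(P'+P\Lambda').\tag{A.7}
$$

Since $\Lambda$ has degree two in $z$, each factor raises the degree by at most four. Applying the $q$ factors to $P=1$, we find that the homogeneous part of degree $4q$ in $e^{-\Lambda}Le^\Lambda$ is

$$
\Big\{-\widetilde\sigma_j\Big(\sum_k\sigma_k\sigma_k'z_k^2\Big)^2\Big\}^q .
$$

By (A.6), $\sigma_k'=0$ on $O$. This holds for both values of $j$, so $\sigma$ is a function of $\widetilde\sigma$ alone.

Now $\Lambda'=z\cdot\mu'$ and $\Lambda''$ have degree at most one. Each factor in (A.7) therefore raises the degree by at most two. The homogeneous part of degree $2q$ in $e^{-\Lambda}Le^\Lambda$ is the $q$th power of $\sum_k\sigma_k\dot\sigma_kz_k^2-\widetilde\sigma_j(z\cdot\mu')^2$. Using (A.6) again, we obtain

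$$
\widetilde\sigma_j\Big(\sum_kB_{kj}z_k\Big)^2=\sum_k\sigma_k\frac{\partial\sigma_k}{\partial\widetilde\sigma_j}z_k^2,
\qquad B_{kj}=\frac{\partial\mu_k}{\partial\widetilde\mu_j}.\tag{A.8}
$$

The right side has no $z_1z_2$ term. Thus each column of $B$ has at most one nonzero entry. The derivative of $\chi$ is invertible and block triangular, so $B$ is invertible. It is therefore diagonal or antidiagonal.

Equation (A.8) also shows that $B_{kj}^2$ does not depend on $\widetilde\mu$. By continuity, $B$ is constant on the slice $\widetilde\sigma=\widetilde\sigma^0$ of $O$. Equation (A.5) becomes

$$
U_h(\mu^0+B\xi,\sigma^0)=\widetilde U_h(\widetilde\mu^0+\xi,\widetilde\sigma^0)
$$

for small $\xi$, and then for all $\xi$ by analyticity. Equivalently,

$$
K_{\Pi_{x_0}}(B\xi)=K_{\widetilde\Pi_{x_0}}(\xi)\qquad\text{for all }\xi.\tag{A.9}
$$

**Step 4: Scales and labels.** Let $\Pi'$ be any law on $\mathcal F$, and let $E_s=[s,s+1]\times[0,1]$. By (A.2), the measure $K_{\Pi'}(\xi)(E_s)\,d\xi$ has total mass in $[d_-,d_+]$. Let $\nu_s^{\Pi'}$ be its normalization.

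For $y\in E_s$, there is $\gamma_2\in I_2$ such that

$$
|\Psi_\phi(y)-s(1,-\gamma_2)|\le|\phi[0]|+\sqrt2\,c_1 .
$$

Set $\mathcal D_1=\{1\}\times(-I_2)$. For every $\epsilon>0$, (A.2) then gives

$$
\nu_s^{\Pi'}\{\xi:\operatorname{dist}(\xi/s,\mathcal D_1)>\epsilon\}
\le\frac{d_+}{d_-}\,\Pi'\{|\phi[0]|+\sqrt2\,c_1>\epsilon s\}\to0
$$

as $s\to\infty$.

By (A.9), $B$ maps $\nu_s^{\widetilde\Pi_{x_0}}$ to $\nu_s^{\Pi_{x_0}}$. The compact sets $B\mathcal D_1$ and $\mathcal D_1$ must therefore intersect. Interchanging the equations shows that $B\mathcal D_2$ intersects $\mathcal D_2=(-I_1)\times\{1\}$.

If $B$ were antidiagonal, the first intersection would give $-B_{12}\gamma_2=1$ for some $\gamma_2\in I_2$. The second would give $-B_{12}\in I_1$. This contradicts (2). Hence $B$ is diagonal, and the two intersections give $B_{11}=B_{22}=1$. The proposition follows from (A.9). ∎

### A.4 Proof of Proposition 2

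Let $M(y,\zeta)=\operatorname E\exp(i\zeta\cdot\phi[y])$, and define $\widetilde M$ in the same way under $\widetilde\Pi$. Both functions are bounded and continuous.

**Step 1: Potential outcomes determine shift responses.** For $\zeta_1\zeta_2\ne0$, almost everywhere,

$$
e^{i\zeta\cdot\phi[s,t]}J_\phi(s,t)=\Big(1+\frac{\partial_s\partial_t}{\zeta_1\zeta_2}\Big)\,e^{i\zeta_1\phi_1(t)}e^{i\zeta_2\phi_2(s)} .
$$

Let $h$ be smooth, complex valued, and compactly supported. Apply (A.2), integrate by parts in each variable, and take expectations. This gives

$$
\int\operatorname E\big[h\{Y_\phi(\xi)\}\,e^{i\zeta\cdot\{Y_\phi(\xi)-\xi\}}\big]\,d\xi
=\int\Big(h+\frac{\partial_s\partial_th}{\zeta_1\zeta_2}\Big)(y)\,M(y,\zeta)\,dy .\tag{A.10}
$$

Fubini's theorem applies because $\int|h\{Y_\phi(\xi)\}|\,d\xi\le d_+\int|h|$.

If $h(y)$ is replaced by $h(y)e^{-i\zeta\cdot y}$, the left side becomes the Fourier transform of the continuous integrable function $k_h$. Thus $M$ determines this transform on a dense set, and hence determines $k_h$. This proves the "if" part.

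For the converse, assume that $K_\Pi=K_{\widetilde\Pi}$.

**Step 2: A flux identity.** Let $b$ be a smooth function with compact support in $\{(\eta,\zeta_1,\zeta_2):\eta\zeta_1\zeta_2\neq0\}$. For $(s,t,a)\in\mathbb R\times\mathbb R\times\mathbb R^2$, define

$$
W(s,t,a)=\int\exp\Big\{i\Big(\eta t+\zeta\cdot a+\frac{s\zeta_1\zeta_2}{\eta}\Big)\Big\}\,b(\eta,\zeta)\,d\eta\,d\zeta .
$$

With subscripts denoting partial derivatives, $W$ solves John's equation $W_{st}=W_{a_1a_2}$. All its derivatives decay rapidly in $(t,a)$, uniformly for bounded $s$.

Define the locally Lipschitz function

$$
G_\phi(s)=\int W_t(s,t,\phi[s,t])\,dt .
$$

In the next three displays, derivatives of $W$ are evaluated at $(s,t,\phi[s,t])$. For almost every $s$,

$$
G_\phi'(s)=\int\{W_{st}+\phi_2'(s)W_{ta_2}\}\,dt .
$$

The total $t$-derivative of $W_{a_2}(s,t,\phi[s,t])$ integrates to zero, so

$$
\int W_{ta_2}\,dt=-\int\phi_1'(t)W_{a_1a_2}\,dt .
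$$

Combining these identities with John's equation gives

$$
G_\phi'(s)=\int W_{a_1a_2}\,J_\phi(s,t)\,dt .
$$

Integrate over $s_0<s<T$, apply (A.2), and take expectations:

$$
\operatorname E G_\phi(T)-\operatorname E G_\phi(s_0)
=\iint\mathbf 1\{s_0<y_1<T\}\,W_{a_1a_2}(y,y-\xi)\,K_\Pi(\xi)(dy)\,d\xi .\tag{A.11}
$$

For fixed $T$, the absolute integral is bounded uniformly in $\phi$, which justifies Fubini's theorem.

**Step 3: The flux vanishes at infinity.** Put $\beta=i\eta b$, the amplitude of $W_t$. We establish three bounds for $T\ge1$. The constants $C$ and $C_0$ depend only on $b$.

First, integrating by parts twice in $\zeta_1$ bounds the $\zeta_1$-integral by $C\{1+(a_1+T\zeta_2/\eta)^2\}^{-1}$. Integration over $\zeta_2$ and the bounded range of $\eta$ yields

$$
|W_t(T,t,a)|\le C/T\qquad\text{for all }t,a.\tag{A.12}
$$

Second, choose $C_0>0$ such that $C_0\ge2|\zeta_1\zeta_2|/\eta^2$ on the support of $b$. The $\eta$-derivative of the phase is $t\{1-(T/t)\zeta_1\zeta_2/\eta^2\}$. For $|t|\ge C_0T$, the expression in braces is at least $1/2$ and has uniformly bounded $\eta$-derivatives. Two integrations by parts in $\eta$ give

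$$
|W_t(T,t,a)|\le C/t^2\qquad\text{for }|t|\ge C_0T\text{ and all }a.\tag{A.13}
$$

Third, fix $\phi$, and let $t=\tau T$ with $|\tau|\le C_0$. Then $\phi[T,t]=\phi[0]+T(\gamma_1\tau,\gamma_2)$ for some $\gamma\in I_1\times I_2$. Hence

$$
W_t(T,t,\phi[T,t])=\int e^{iT\varphi}\,e^{i\zeta\cdot\phi[0]}\,\beta\,d\eta\,d\zeta,\qquad
\varphi=\eta\tau+\zeta_1\gamma_1\tau+\zeta_2\gamma_2+\frac{\zeta_1\zeta_2}{\eta}.
$$

A stationary point of $\varphi$ in the support of $b$ would satisfy

$$
\tau=\frac{\zeta_1\zeta_2}{\eta^2}\ne0,\qquad
\gamma_1\tau=-\frac{\zeta_2}{\eta},\qquad
\gamma_2=-\frac{\zeta_1}{\eta}.
$$

These equations imply $\gamma_1\gamma_2=1$, contrary to (2). By compactness, $|\nabla\varphi|$ is bounded away from zero on the support of $b$, uniformly in $\tau$ and $\gamma$. Integrating by parts twice along $\nabla\varphi/|\nabla\varphi|^2$ gives

$$
\sup_{|t|\le C_0T}|W_t(T,t,\phi[T,t])|\le C_\phi/T^2 .\tag{A.14}
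$$

By (A.12) and (A.13), $G_\phi(T)$ is bounded uniformly in $\phi$ and $T\geq1$. By (A.13) and (A.14), it tends to zero for each $\phi$. Dominated convergence in (A.11) now gives the inversion formula

$$
\operatorname E G_\phi(s_0)=-\lim_{T\to\infty}\iint\mathbf 1\{s_0<y_1<T\}\,W_{a_1a_2}(y,y-\xi)\,K_\Pi(\xi)(dy)\,d\xi .\tag{A.15}
$$

In particular, $\operatorname E G_\phi(s_0)$ is the same under $\Pi$ and $\widetilde\Pi$.

**Step 4: Equality of the characteristic functions.** Let $\delta=M-\widetilde M$. Choose smooth functions $b_0$ and $b_1$ with compact supports in $\{\eta\ne0\}$ and $\{\zeta_1\zeta_2\ne0\}$, respectively. Set

$$
b(\eta,\zeta)=(i\eta)^{-1}e^{-is_0\zeta_1\zeta_2/\eta}\,b_0(\eta)b_1(\zeta),\qquad
\widehat b_0(t)=\int e^{i\eta t}b_0(\eta)\,d\eta .
$$

By (A.15),

$$
\int b_1(\zeta)\int\widehat b_0(t)\,\delta(s_0,t,\zeta)\,dt\,d\zeta=0 .
$$

The inner integral is continuous in $\zeta$, and $b_1$ is arbitrary. It therefore vanishes whenever $\zeta_1\zeta_2\ne0$. Fix such a $\zeta$.

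Since $b_0$ is also arbitrary, the distributional Fourier transform of $t\mapsto\delta(s_0,t,\zeta)$ is supported at the origin. This function is thus a polynomial. It is bounded, so it is constant.

Interchanging the two equations shows that $\delta$ is also constant in $s$. Write $\delta(s,t,\zeta)=\delta(\zeta)$. Subtracting the two versions of (A.10) gives $\delta(\zeta)\int h=0$ for every smooth compactly supported $h$. Hence $\delta(\zeta)=0$. By continuity, $M=\widetilde M$ everywhere. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

For part 1 of the theorem, Proposition 1 gives $K_{\Pi_x}=K_{\widetilde\Pi_x}$ on $\mathcal X^*$. Proposition 2, applied to $\Pi_x$ and $\widetilde\Pi_x$, then gives $P_x^{s,t}=\widetilde P_x^{s,t}$.

For part 2, the other implication of Proposition 2 gives $K_{\Pi_x}(0)=K_{\widetilde\Pi_x}(0)$ for every $x$. This is observational equivalence.

For part 3, (3) gives $\nabla_x\operatorname E\{h(y)\mid x\}=D\theta(x)^\top\nabla U_h\{\theta(x)\}$. These gradients can span four dimensions only on $\mathcal X_4$. By Step 1 of Appendix A.3, they do so on a dense subset of $\mathcal X_4$.

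Part 1 of the corollary follows from Theorem 1 and Proposition 1. For part 2, the difference $y_k(t)-y_k(t')=\phi_k(t)-\phi_k(t')$ is bounded and independent of $x$. For any $x\in\mathcal X^*$, Fubini's theorem gives

$$
\operatorname E\{\phi_k(t)-\phi_k(t')\}=\int\big[\Pr\{y_k(t')\le a\mid x\}-\Pr\{y_k(t)\le a\mid x\}\big]\,da ,
$$

and the right side is identified. For part 3, $(y_1(t),y_2(t))/t\to(\gamma_1,\gamma_2)$ almost surely as $t\to\infty$. The law of the limit is therefore determined by the laws $P_x^{t,t}$. ∎

### A.6 Proof of Proposition 3

The laws $\Pi$ with $\operatorname E|\phi[0]|\le C$ form a tight, weakly closed set. Hence $\mathcal P$ is compact and metrizable. By Appendix A.1, the law of $y$ given $x$ is weakly continuous in $\mathcal S$. The loss $\ell$ is therefore bounded and continuous in $\mathcal S$.

A uniformly bounded class of measurable functions that depends continuously on a parameter in a compact metric space satisfies the uniform strong law of large numbers [21, Example 19.8]. Together with the density of the sieves, this shows that, almost surely, every limit point of $\widehat{\mathcal S}_n$ minimizes $\operatorname E\ell$ over $\mathcal P$.

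Conditionally on $x$, the excess risk over the true structure is a Gaussian-weighted squared $L^2$ distance between the two characteristic functions of $y$. Every minimizer is thus observationally equivalent to the true structure. By Theorem 1 and the proof of Corollary 1, it has the true $P_x^{s,t}$ on $\mathcal X^*$ and the true average effects.

These quantities are continuous in $\mathcal S$, so compactness gives their convergence along the full sequence. The average effects are Lipschitz in $(t,t')$, uniformly over $\mathcal P$. Their convergence is therefore uniform on bounded sets. ∎
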